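# The Anytime Pareto Frontier of Adversarial Bandits with a Favored Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial *multi-armed bandits* (MABs) in which a *default* arm is favored over $K$ others. At all times $t$ simultaneously, the learner must keep its regret to the default below a curve $B(t)$, and its regret to every arm below a curve $R(t)$. We determine which pairs of nondecreasing curves are attainable, up to a universal constant factor in $R$. Against *oblivious* adversaries, the criterion is $K\sum_{s\le t:\,R(s)\le s}1/R(s)\le B(t)$. Against *adaptive* adversaries, one also needs $\sum_{s\le t}1/(1+B(s))\le R(t)$. When the reward of the default is observed, our learners respect $B$ on every sample path.

Two separations follow. First, sublinear regret is possible if and only if $B(t)/\ln t\to\infty$, whereas any unbounded $B$ suffices for one i.i.d. arm and an observed default. Second, the linear curve $B(t)=\nu t$ has an additive price of order $K/\nu$ against oblivious adversaries and $(K+\ln(1+\nu t))/\nu$ against adaptive ones.

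## 1 Introduction

A bandit algorithm is often deployed in place of an existing rule, and it should never fall far behind that rule. With full feedback, this protection is almost free (Even-Dar et al., 2008). With bandit feedback it is expensive. Lattimore (2015) shows that, at a fixed horizon $T$, regret $B$ to one favored arm forces regret of order $\min\{T,KT/B\}$ to another. He matches this bound for stochastic rewards, and up to a logarithmic factor for adversarial ones.

A guarantee at one horizon does not protect the learner on the way there. For this reason, Wu et al. (2016) introduced *conservative bandits*, where the regret to the default must stay below a line $\nu t$ at every round. They observe that Lattimore's algorithms do not have this property. Their own algorithms pay an additive $\widetilde O(K/\nu)$ for stochastic rewards and $\widetilde O(K/\nu^2)$ for adversarial rewards, and they leave open whether the adversarial problem is intrinsically harder.

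Recent work asks for much tighter protection, namely constant or logarithmic regret to a baseline (Müller et al., 2025; Hu et al., 2026). These results need a randomized baseline that explores every arm by itself. For a single favored arm, we are not aware of a characterization of what can be guaranteed uniformly over time. This leads to the following question:

> *Which pairs of regret curves, one for a favored arm and one for all arms, can a single learner guarantee at all times against an adversary?*

We answer it for all nondecreasing curves and for both standard types of adversary.

### 1.1 Original Contribution

The answer consists of two conditions, each required for every $t\ge1$:

$$
K\sum_{s\le t:\ R(s)\le s}\frac1{R(s)}\le B(t), \tag{T1}
$$

$$
\sum_{s\le t}\frac1{1+B(s)}\le R(t). \tag{T2}
$$

Condition (T1) characterizes the oblivious case, and (T1) together with (T2) characterizes the adaptive case. Precisely, there is a universal constant $c$ with two properties. If $(B,R)$ satisfies the conditions, then $(B,cR)$ is attainable. If $(B,R)$ is attainable, then $(B,cR)$ satisfies the conditions.

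Our framing of the problem draws on an idea of Stradi et al. (2026) for MABs with corrupted constraints. They optimize over moving decision spaces that may exclude the optimum. They compete with a mixture of the optimum and a strictly feasible strategy, and pay for the mixing over phases of doubling length. Here the default arm acts as the feasible strategy (Section 3).

**Adaptive adversaries.** In Section 4, the decision space expands and contracts with an account that records the learner's gains over the default. Summing the cost of the doubling phases gives the left-hand side of (T2).

**Oblivious adversaries.** In Section 5, we remove that sum. The learner receives small grants at random times, and a ladder-point argument shows that one of them captures any sustained advantage of an arm. We also extend both results to a default whose reward is seen only when it is played.

**Lower bounds.** In Section 6, we prove that both conditions are necessary. This holds even if the default has a known constant reward and $B$ is enforced only in expectation.

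**Comparison with the state-of-the-art.**

- The setting of Lattimore (2015) with one favored arm corresponds to a constant $B$ and to $R(t)=\infty$ for $t>T$. There we obtain regret $O(\sqrt{KT}+KT/B)$, with no logarithmic factor. More importantly, we show that his trade-off cannot in general be met at all horizons at once.
- Hu et al. (2026) show that, without baseline exploration, logarithmic regret to the baseline can force regret $\Omega(T/\log T)$. We show that it forces *linear* regret along a sequence of horizons, and that $\ln t$ is the exact threshold (Corollary 6.3).
- For the problem of Wu et al. (2016), we obtain the minimax expected regret up to constants for both types of adversary (Corollary 6.4). Oblivious adversaries cost no more than their stochastic lower bound, while adaptive adversaries are strictly harder.

## 2 Preliminaries

There are $K+1$ arms $0,1,\dots,K$, with $K\ge1$, and arm $0$ is the default. We write $[n]=\{1,\dots,n\}$.

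**Protocol 1 (Learner-Environment Interaction).** For $t=1,2,\dots$:

1. The adversary selects rewards $r_t\in[0,1]^{K+1}$.
2. The learner draws an arm $a_t$ and receives $r_t(a_t)$.
3. With an *observed default*, the learner also sees $r_t(0)$. With a *hidden default*, it sees nothing else.

An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may base $r_t$ on everything that happened before round $t$, but not on the learner's random draws in round $t$. The known constant default of Wu et al. (2016) is a special case of an observed default. A hidden default is ordinary bandit feedback.

### 2.1 Performance Metrics

The *gain* of arm $a$ is $g_t(a)=r_t(a)-r_t(0)\in[-1,1]$. The regret to arm $i$ and the *deficit* are

$$
\mathrm{Reg}_t(i)=\sum_{s\le t}\big(g_s(i)-g_s(a_s)\big),\qquad D_t=\mathrm{Reg}_t(0).
$$

By *regret* we mean $\max_i\mathbb E[\mathrm{Reg}_t(i)]$. The learner is given two target curves.

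**Assumption 2.1.** The curves $B:\mathbb N\to[0,\infty)$ and $R:\mathbb N\to[1,\infty]$ are nondecreasing, and $R(t)\ge\sqrt{Kt}$.

This assumption is in force throughout. Its last part costs only a constant factor, since regret of order $\min\{t,\sqrt{Kt}\}$ is unavoidable (Auer et al., 2002) and bounds above $t$ are vacuous.

**Definition 2.2.** A learner *attains* $(B,R)$ against a class of adversaries if, for every adversary in the class and every $t$,

$$
\mathbb E[D_t]\le B(t)\qquad\text{and}\qquad\max_i\mathbb E[\mathrm{Reg}_t(i)]\le R(t).
$$

It attains $(B,R)$ *surely* if, in addition, $D_t\le B(t)$ for all $t$ on every sample path.

## 3 Warm-Up: The Trade-Off Between Deficit and Regret

A learner with little room below $B$ must put most of its probability on the default. It therefore works in a moving decision space

$$
\mathcal X_t=\{x\in\Delta_{K+1}:x(0)\ge1-p_t\},
$$

and plays $(1-p_t)e_0+p_tq_t$ for some distribution $q_t$. The space usually excludes a competing arm $i$, but it contains the mixture $(1-p_t)e_0+p_te_i$. Comparing with this mixture, as in Stradi et al. (2026), splits the expected regret of a round into

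$$
p_t\big(g_t(i)-\langle q_t,g_t\rangle\big)+(1-p_t)\,g_t(i).
$$

In their setting, the mixing weight increases on a deterministic schedule. Here it must fall after the learner loses. We therefore regroup the two terms as

$$
\big(g_t(i)-\langle q_t,g_t\rangle\big)+(1-p_t)\langle q_t,g_t\rangle. \tag{1}
$$

The first part is the regret of an inner learner that gets feedback with probability $p_t$, so its variance cost scales as $1/p_t$. The second part is the gain missed by not following that learner. A rule for $p_t$ must pay for both.

### 3.1 A Simple Approach When Rewards Are Stochastic

With one i.i.d. arm, it is enough to play that arm whenever doing so is safe.

**Proposition 3.1.** *Let $K=1$, let the default be observed, and let the gains be i.i.d. The learner that plays arm $1$ exactly when $D_{t-1}\le B(t)-1$ always satisfies $D_t\le B(t)$. Its regret is at most $B(t)+11\sum_{s\le t}1/(1+B(s))$.*

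Applied to $\min\{B(t),\sqrt t\}$, this gives sublinear regret for every unbounded $B$. An adversary defeats the rule by exhausting the allowance first and making the arm good afterwards. The learner must then explore afresh at every time scale, and (T1) adds up these costs.

## 4 Learning Against Adaptive Adversaries: Decision Spaces That Follow an Account

Until Section 5.3, the default is observed. Our algorithms use only the gain $g_t(a_t)$ of the arm played.

### 4.1 Algorithm

Call round $s$ *idle* if $R(s)>s$. In idle rounds the learner plays the default. The other rounds form *epochs*

$$
E_j=\{s: R(s)\le s,\ 2^{j-1}\le R(s)<2^j\},\qquad j\ge1.
$$

The learner restarts in each nonempty epoch and pauses during idle rounds. Epoch $j$ has length $n_j=|E_j|$ and rate $\rho_j=K/2^j$. Within an epoch, we drop the index $j$, number the rounds $s=1,\dots,n$, and write $t_s$ for the actual time of round $s$.

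The basic routine maintains an account $y$. It uses a parameter $\gamma>0$ and scores $S\in\mathbb R^{K+1}$ supplied by the caller.

**Algorithm 1: $\mathrm{Block}(\beta,H)$.** Set $y\leftarrow1+H$. In each round:

1. Set $y\leftarrow y+\beta$. If $y<2$, play arm $0$ and go to the next round.
2. Set $u=\dfrac{32}{\beta}\Big(\dfrac1y-\dfrac1{y+H}\Big)$ and $p=\dfrac1{1+u}$.
3. Set $q(a)=\dfrac{K+1}{\gamma^2(\lambda-S(a))^2}$ for $a=0,\dots,K$, where $\lambda>\max_aS(a)$ makes $q$ sum to one.
4. With probability $1-p$, play arm $0$ and change nothing. Otherwise, play $a\sim q$ and set
$$
y\leftarrow y+g(a),\qquad S(a)\leftarrow S(a)-\frac{1-g(a)}{p\,q(a)}.
$$

The account receives an initial grant $H$ and an income $\beta$ per round. Step 3 is the Tsallis-entropy learner of Audibert and Bubeck (2009). An epoch consists of blocks of doubling length that share the same scores.

**Algorithm 2: one epoch against an adaptive adversary.**

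1. Set $S\leftarrow0$, $\gamma=\rho/128$, $k_0=\lceil\log_2(16/\rho)\rceil$, $k_1=\lfloor\log_2n\rfloor$, and $b_s=\min\{B(t_s),\rho n\}$.
2. Play arm $0$ in the rounds $s<2^{k_0}$.
3. For $k=k_0,\dots,k_1$, run $\mathrm{Block}(H_k/2^k,H_k)$ on the rounds $2^k\le s<2^{k+1}$ of the epoch, where
$$
H_k=\frac1{16}\min_{k\le l\le k_1}2^{-(l-k)/2}\,b_{2^l}.
$$

The minimum in $H_k$ keeps early blocks from spending allowance that later blocks will need.

### 4.2 Analysis and Theoretical Guarantees

Expectations in the lemmas are conditional on the history before the block or epoch. For a fixed arm $i$, define

$$
\Phi(S)=\min_{\lambda>\max_aS(a)}\Big\{\lambda+\sum_{a}\frac{K+1}{\gamma^2(\lambda-S(a))}\Big\},\qquad\Psi(S)=\Phi(S)-S(i).
$$

**Lemma 4.1.** *Let $H\ge1$ and $\beta\ge8\gamma$, and run $\mathrm{Block}(\beta,H)$ for at most $L$ rounds against an adaptive adversary. The deficit of its first $s$ rounds is at most $H+\beta s$. For every stopping time $\theta\le L$,*

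$$
\mathbb E\Big[\sum_{s\le\theta}\big(g_s(i)-g_s(a_s)\big)+\Psi(S_\theta)-\Psi(S_0)\Big]\le\frac{23}\beta+4\gamma L+\frac{8L}H\,\mathbb I\{H<32/\beta\}.
$$

The proof uses a potential of the account whose slope is $-u$. Its expected change cancels the second part of (1). The income lowers the potential by a further $\beta u=\beta(1/p-1)$, which pays for the extra variance of the inner learner.

**Lemma 4.2.** *Assume (T1) and (T2). In epoch $j$, the deficit of the first $s$ rounds of Algorithm 2 is at most $b_s/2$. Its expected regret to any arm, up to any stopping time in the epoch, is at most $11000\cdot2^j$.*

Block $k$ costs $O(2^k/H_k)$, and these costs add up to the sum in (T2). The scores are never reset within an epoch, so the dependence on $K$ is paid only once. Summing over epochs gives the main result of this section.

**Theorem 4.3.** *If (T1) and (T2) hold, then running Algorithm 2 in every epoch surely attains $(B,\,45000R)$ against adaptive adversaries.*

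## 5 Learning Against Oblivious Adversaries by Randomizing Grants

By Lemma 4.1, a single block suffices once the learner owns a grant of $32/\rho$. Against an oblivious adversary, this grant can be earned at a regret cost of $O(K/\rho+\rho n)$, without doubling phases.

### 5.1 Algorithm

**Algorithm 3: one epoch against an oblivious adversary.**

1. Set $m=\lceil1/\rho\rceil$, $H=32/\rho$, and balances $P(a)\leftarrow0$ for $a\in[K]$.
2. Split the round indices into consecutive groups of $m$. In each group except the first, independently *mark* one uniformly random index. Ignore marks beyond $n$.
3. *First phase.* In round $s$:
   - Draw $\ell_s$ uniformly from $[K]$. If $s$ is marked, add $1$ to $P(\ell_s)$.
   - If $P(\ell_s)\ge1$, play $\ell_s$ and add $g_s(\ell_s)$ to $P(\ell_s)$. Otherwise, play arm $0$.
   - If some balance is now at least $H$, end the phase.
4. *Second phase.* Run $\mathrm{Block}(\rho,H)$ with $S=0$ and $\gamma=\rho/8$ for the rest of the epoch.

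### 5.2 Analysis and Theoretical Guarantees

Consider the cumulative gain of arm $i$ over the rounds with $\ell_s=i$. If it climbs through $k$ levels, there are $k$ rounds in which it leaves a level for the last time. A unit granted in one of those rounds is never lost, and it collects the rest of the climb. An oblivious adversary cannot place these rounds so as to avoid the marks.

**Lemma 5.1.** *In epoch $j$, the deficit of the first $s$ rounds of Algorithm 3 is at most $\rho s$. Against an oblivious adversary, its expected regret to any arm, up to any stopping time in the epoch, is at most $94\cdot2^j$.*

**Theorem 5.2.** *If (T1) holds, then running Algorithm 3 in every epoch surely attains $(B,\,400R)$ against oblivious adversaries.*

### 5.3 Extension to a Hidden Default

With a hidden default, a fair coin decides whether to play the requested arm or the default. This gives an unbiased estimate of half the gain. Once the estimated gains are large enough, the learner switches to an unconstrained algorithm for the rest of the epoch.

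**Theorem 5.3.** *There is a universal constant $c$ such that, with a hidden default, $(B,cR)$ is attainable against oblivious adversaries under (T1), and against adaptive adversaries under (T1) and (T2).*

## 6 Lower Bounds and Consequences

Both lower bounds use instances with $r_t(0)=1/2$. They apply to both feedback models, and they need the bound $B$ only in expectation.

**Theorem 6.1.** *If a learner attains $(B,R)$ against oblivious adversaries, then $(B,10^4R)$ satisfies (T1).*

In the proof, all non-default arms are slightly worse than the default. Each time $R$ doubles, any of them could recover its entire past disadvantage. The learner must therefore test each arm again, and all these tests are charged to one instance.

**Theorem 6.2.** *If a learner attains $(B,R)$ against adaptive adversaries, then $(B,10^4R)$ satisfies (T1) and (T2).*

Here the adversary offers an advantage that is too small to verify with the current allowance, and withdraws it after a quota of pulls. The quota keeps a lucky learner from earning enough to protect itself later. The attack can thus be repeated each time $B$ doubles.

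These theorems complete the characterization. We record two consequences.

**Corollary 6.3.** *Fix $K$ and either type of adversary. There is a learner with $\mathbb E[D_t]\le B(t)$ for all $t$ and worst-case regret $o(t)$ if and only if $B(t)/\ln t\to\infty$.*

Conservative bandits require a $1-\alpha$ fraction of a constant default reward $\mu$. This corresponds to $B(t)=\nu t$ with $\nu=\alpha\mu$.

**Corollary 6.4.** *Let $B(t)=\nu t$ with $\nu\in(0,1]$. The minimax regret at time $T$ is*

$$
\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac K\nu\Big\}\Big)\quad\text{against oblivious adversaries,}
$$

$$
\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{K+\ln(1+\nu T)}\nu\Big\}\Big)\quad\text{against adaptive adversaries.}
$$

*In each case, one learner meets the upper bound for all $T$, and it respects $B$ surely if the default is observed. The lower bounds hold even when $T$ is known.*

For $K=1$ and $T=\lceil\nu^{-2}\rceil$, the two rates are $\sqrt T$ and $\sqrt T\ln T$.

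## 7 Open Problem: Towards One Curve per Arm

Our characterization gives all non-default arms the same target. At a fixed horizon, Lattimore (2015) allows a different target for each arm. We expect the following analogue of Theorem 5.2, but we have not proved it.

**Conjecture 7.1.** *Let $R_1,\dots,R_K$ be positive nondecreasing curves such that, for all $t$,*

$$
\sum_{i\in[K]}\ \sum_{s\le t:\,R_i(s)\le s}\frac1{R_i(s)}\le\min\{B(t),R_1(t),\dots,R_K(t)\}.
$$

*Then, against oblivious adversaries, some learner has expected deficit at most $B(t)$ and expected regret $O(R_i(t))$ to each arm $i$.*

The obstacle is that our inner learner charges the same initial potential to every arm. A second open question concerns high-probability regret, since our regret bounds hold in expectation.

## Appendix A. Related Works

**Regret trade-offs.** Koolen (2013) studies the Pareto frontier with full feedback, and Lattimore (2015) studies it with bandit feedback. Mixing a learner with a baseline, with a weight that doubles, originates in Even-Dar et al. (2008). Müller et al. (2025) and Hu et al. (2026) carry that scheme to partial feedback when the baseline covers all arms.

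**Conservative and constrained bandits.** Stochastic extensions of Wu et al. (2016) include Kazerouni et al. (2017), Du et al. (2021), and Yang et al. (2021). The rule in Proposition 3.1 is the safety check used by Wu et al. and Du et al. Stradi et al. (2026) study a different problem, with unknown corrupted constraints. We take from them the viewpoint of moving decision spaces, and our sum over blocks resembles their accounting over doubling phases, but our proofs use none of their theorems.

**Techniques.** Cancelling the variance of importance weights with a negative term follows Agarwal et al. (2017). Tying exposure to current wealth is familiar from coin betting (Orabona and Pál, 2016). Algorithm 3 combines random probing, as in apple tasting (Helmbold et al., 2000), with the ladder points of a walk (Feller, 1971). Auer and Chiang (2016) sum exploration costs over geometric phases in a lower bound. An adversary that withdraws a bonus after a quota of pulls appears in Bacchiocchi et al. (2026).

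## Appendix B. Omitted Proofs of Section 3

**Proof of Proposition 3.1.** The deficit changes only when arm $1$ is played, and then by at most $1$. Hence $D_t\le B(t)$. Let $\Delta$ be the mean gain of arm $1$. If $\Delta\le0$, the expected regret to either arm is at most $\mathbb E[D_t]\le B(t)$.

If $\Delta>0$, Hoeffding's lemma gives $\mathbb E[e^{-2\Delta g_t(1)}]\le1$, so $e^{2\Delta D_t}$ is a supermartingale. By Markov's inequality, $\mathbb P(a_s=0)\le e^{-2\Delta(B(s)-1)}$. Using $\Delta\le1$ and $\Delta e^{-2\Delta x}\le1/(2ex)$,

$$
\mathbb E[\mathrm{Reg}_t(1)]=\Delta\sum_{s\le t}\mathbb P(a_s=0)\le e^4\sum_{s\le t}\Delta e^{-2\Delta(1+B(s))}\le\frac{e^3}2\sum_{s\le t}\frac1{1+B(s)}.\qquad\blacksquare
$$

## Appendix C. Omitted Proofs of Section 4

### C.1 Preliminary Results

**Lemma C.1.**

1. *Every nonempty epoch has $\rho_j<1$ and $\rho_jn_j\le2^j$.*
2. *Under (T1), $\sum_j\rho_j|E_j\cap[t]|\le B(t)$ for all $t$.*
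3. *If the expected regret over every initial segment of every epoch $j$ is at most $c\,2^j$, then the regret at time $t$ is at most $(1+4c)R(t)$.*

*Proof.* For $s\in E_j$, we have $\sqrt{Ks}\le R(s)\le s$. Thus $s\ge K$ and $2^j>R(s)\ge K$. Also $s<4^j/K$, so $n_j\le4^j/K$. This proves part 1. Part 2 follows from $\rho_j\le K/R(s)$ on $E_j$.

For part 3, the last idle round $s\le t$ satisfies $s<R(s)\le R(t)$, so idle rounds contribute at most $R(t)$. Every epoch that has started by time $t$ has $2^j\le2R(t)$, so the epochs contribute at most $4cR(t)$. ∎

**Lemma C.2.** *We have $\Psi\ge0$ and $\Psi(0)\le4K/\gamma$. Moreover, for any $g\in[-1,1]^{K+1}$ and $p\in(0,1]$, the score update in Algorithm 1 satisfies*

$$
\mathbb E[\Psi(S_{\rm new})-\Psi(S)]\le\langle q,g\rangle-g(i)+4\gamma/p.
$$

*Proof.* Clearly $\Phi(S)\ge\max_aS(a)$, and direct minimization gives $\Phi(0)=2(K+1)/\gamma\le4K/\gamma$.

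Put $A=(K+1)/\gamma^2$. The first-order condition in the definition of $\Phi$ is $\sum_aq(a)=1$, so the minimizer is the $\lambda$ of Step 3. Let $d_a=\lambda-S(a)$, so that $q(a)=A/d_a^2$. By Cauchy–Schwarz,

$$
\sum_a\frac1{d_a}=\sum_a\sqrt{q(a)/A}\le\gamma.
$$

Suppose that $S(a)$ decreases by $z\ge0$. Keeping the same $\lambda$ shows that $\Phi$ changes by at most

$$
\frac A{d_a+z}-\frac A{d_a}\le-q(a)z+\frac{q(a)z^2}{d_a}.
$$

This happens with probability $pq(a)$ and with $z=(1-g(a))/(pq(a))$. Since $(1-g(a))^2\le4$, the expected change of $\Phi$ is at most $\langle q,g\rangle-1+4\gamma/p$. The expected change of $S(i)$ is $g(i)-1$. Subtracting proves the claim. ∎

### C.2 Deficit and Regret

**Proof of Lemma 4.1.** A gain is added to the account only when $y\ge2$, so $y\ge1$ at all times. After $s$ rounds, $y$ equals $1+H+\beta s$ minus the deficit. This proves the deficit bound.

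For the regret, define

$$
V(y)=\frac{32}\beta\ln\Big(1+\frac Hy\Big)\ge0,\qquad u(y)=-V'(y)=\frac{32H}{\beta\,y(y+H)}.
$$

Initially $V\le32\ln2/\beta\le23/\beta$. Fix a round, condition on the past and on its gain vector $g$, and let $y$ be the account after the income is added. Let $\Delta\Psi$ and $\Delta V$ denote the changes over the whole round. We claim that

$$
\mathbb E\big[g(i)-g(a_s)+\Delta\Psi+\Delta V\big]\le4\gamma+\frac8H\,\mathbb I\{H<32/\beta\}. \tag{2}
$$

Since $u(\cdot)$ is decreasing, the income lowers $V$ by at least $\beta u(y)$.

*Case $y<2$.* The regret of the round is at most $1$, and $\Psi$ does not change. Moreover, $\beta u(y)\ge32\big(\frac12-\frac1{2+H}\big)>1$. So (2) holds.

*Case $y\ge2$.* Write $u=u(y)$. For $z\ge y/2$, we have $u(z)\le4u$, and hence

$$
V''(z)=u(z)\Big(\frac1z+\frac1{z+H}\Big)\le\frac{16u}y.
$$

Since $y+g(a)\ge y/2$, Taylor's theorem gives $V(y+g(a))-V(y)\le-u\,g(a)+8u/y$. Using $pu=1-p$,

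$$
\mathbb E[\Delta V]\le-\beta u-(1-p)\langle q,g\rangle+\frac{8(1-p)}y.
$$

Also $\mathbb E[g(a_s)]=p\langle q,g\rangle$. Adding Lemma C.2, all terms involving $g$ cancel, and the left-hand side of (2) is at most

$$
4\gamma(1+u)-\beta u+\frac{8(1-p)}y.
$$

We have $4\gamma u\le\beta u/2$. The identity $1/y=\beta u/32+1/(y+H)$ gives

$$
\frac{8(1-p)}y\le\frac{\beta u}4+\frac{8(1-p)}H.
$$

The last term is always at most $8/H$. If $H\ge32/\beta$, it is at most $\beta u/4$, because $1-p\le u$. This proves (2).

Summing (2) up to the bounded stopping time $\theta$, and using $V\ge0$, proves the lemma. ∎

**Proof of Lemma 4.2.** The sequence $b_s$ is nondecreasing, and $b_s\ge\rho s$ by Lemma C.1(2). Thus $H_k\ge\rho2^k/16\ge1$ and $H_k/2^k\ge\rho/16=8\gamma$. So Lemma 4.1 applies to every block.

*Deficit.* Block $k$ has at most $2^k$ rounds, so its deficit never exceeds $2H_k$. If round $s$ lies in block $l$, the deficit of the epoch is at most

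$$
\sum_{k\le l}2H_k\le\frac{b_{2^l}}8\sum_{h\ge0}2^{-h/2}\le\frac{b_s}2.
$$

*Regret.* The rounds before the first block cost at most $32/\rho$. We apply Lemma 4.1 to each block, truncated at the stopping time. The terms in $\Psi$ telescope, so the expected regret is at most

$$
\frac{32}\rho+\frac{4K}\gamma+4\gamma n+31\sum_{k=k_0}^{k_1}\frac{2^k}{H_k}. \tag{3}
$$

By Lemma C.1(1) and $K/\rho=2^j$, the first three terms total at most $545\cdot2^j$. Bounding a maximum by a sum,

$$
\sum_k\frac{2^k}{H_k}\le16\sum_{l=k_0}^{k_1}\frac{2^l}{b_{2^l}}\sum_{k\le l}2^{-(l-k)/2}\le55\sum_{l=k_0}^{k_1}\frac{2^l}{b_{2^l}}.
$$

For $l\ge k_0$, we have $B(t_{2^l})\ge16$. Since $B$ is nondecreasing,

$$
\frac{2^l}{b_{2^l}}\le\frac{2^l}{\rho n}+\frac{2\cdot2^l}{1+B(t_{2^l})}\le\frac{2^l}{\rho n}+4\sum_{2^{l-1}<s\le2^l}\frac1{1+B(t_s)}.
$$

We sum over $l$ and apply (T2) at time $t_n$. The total is at most $2/\rho+4R(t_n)\le6\cdot2^j$. Hence (3) is at most $(545+31\cdot55\cdot6)\,2^j\le11000\cdot2^j$. ∎

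**Proof of Theorem 4.3.** Fix $t$ and consider the last epoch that has started. By Lemma 4.2, its deficit is at most $B(t)/2$. Each earlier epoch $j$ is complete and has deficit at most $\rho_jn_j/2$. By Lemma C.1(2), these total at most $B(t)/2$. The regret bound follows from Lemmas 4.2 and C.1(3). ∎

## Appendix D. Omitted Proofs of Section 5

**Proof of Lemma 5.1.** Let $\tau$ be the last round of the first phase, with $\tau=n$ if no balance reaches $H$.

*Deficit.* At most $\lceil s/m\rceil-1\le\rho s$ of the first $s$ rounds are marked. In the first phase, the balances are nonnegative, and the deficit equals the number of marks minus the sum of the balances. It is therefore at most $\rho s$. If the second phase starts, the deficit at that point is at most $\rho\tau-H$. By Lemma 4.1, that phase adds at most $H+\rho(s-\tau)$.

*Regret in the first phase.* Fix $i\in[K]$ and a stopping time $\theta\le\tau$. For $0\le s\le n$, define

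$$
W_s=\sum_{m<z\le s}\mathbb I\{\ell_z=i\}\,g_z(i),
$$

where, for the analysis, we continue drawing $\ell_z$ after the phase ends. The event $\{\theta\ge z\}$ is independent of $\ell_z$, so

$$
\mathbb E\Big[\sum_{s\le\theta}g_s(i)\Big]\le m+K\,\mathbb E[W_\theta]. \tag{4}
$$

Now condition on all the draws $\ell_z$. Since the adversary is oblivious, the path $W$ is then fixed, while the marks keep their original distribution. Fix an integer $k\ge1$, and let $\sigma$ be the first round with $W_\sigma\ge H+k-1$. The event $W_\theta\ge H+k$ requires that $\sigma$ exists and that $\tau>\sigma$, because the increments of $W$ are at most $1$.

Suppose that $\sigma$ exists. For $h=0,\dots,k-1$, let

$$
s_h=1+\max\{s<\sigma:W_s\le h\}.
$$

Then $W_{s_h}\in(h,h+1]$, so the rounds $s_h$ are distinct. The path moves at $s_h$, so $\ell_{s_h}=i$ and $s_h>m$. Moreover, $W_s>h\ge W_{s_h-1}$ for $s_h\le s\le\sigma$.

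Suppose that $s_h$ is marked. By induction on $s\in[s_h,\sigma]$, as long as the phase lasts, arm $i$ is played whenever it is drawn, and after round $s$,

$$
P(i)\ge1+W_s-W_{s_h-1}\ge1.
$$

At $s=\sigma$, the middle expression exceeds $H$. Thus $\tau\le\sigma$.

If $k_G$ of the rounds $s_h$ lie in group $G$, the probability that none is marked is $\prod_G(1-k_G/m)\le e^{-k/m}$. Hence $\mathbb P(W_\theta\ge H+k)\le e^{-k/m}$, and

$$
\mathbb E[W_\theta]\le H+1+\sum_{k\ge1}e^{-k/m}\le H+1+m\le35/\rho.
$$

By (4), the expected total gain of arm $i$ up to $\theta$ is at most $37K/\rho$. The same holds trivially for arm $0$. Adding the deficit, the first phase costs at most $37K/\rho+\rho n$.

*Regret in the second phase.* Since $H=32/\rho$, Lemmas 4.1 and C.2 bound the expected regret by $32K/\rho+23/\rho+\rho n/2$. The two phases together cost at most $92K/\rho+\frac32\rho n\le94\cdot2^j$. ∎

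**Proof of Theorem 5.2.** Combine Lemma 5.1 with parts 2 and 3 of Lemma C.1. ∎

**Proof of Theorem 5.3.** Fix epoch $j$ and put $M=8\cdot2^j$. Let $\xi_s\in\{0,1\}$ be independent fair coins, and define simulated gains

$$
\tilde g_s(0)=0,\qquad\tilde g_s(a)=\xi_sr_s(a)-(1-\xi_s)r_s(0)\in[-1,1]\quad\text{for }a\in[K].
$$

We run Algorithm 2 or Algorithm 3 on $\tilde g$. When it requests arm $\tilde a_s$, we play $\tilde a_s$ if $\xi_s=1$, and arm $0$ otherwise. This reveals $\tilde g_s(\tilde a_s)$.

Let $G_s=\sum_{z\le s}\tilde g_z(\tilde a_z)$, and let $\tau$ be the first round with $G_\tau\ge M$, or $\tau=\infty$ if there is none. After $\tau$, we run the inner learner of Lemma C.2 with fresh scores, $p=1$, $\gamma=\rho$, and $r_s$ in place of $g$. Its expected regret to any arm, at any time in the epoch, is at most $4K/\rho+4\rho n\le M$.

Fix $s\le n$ and let $\theta=\min\{s,\tau\}$. Averaging over the coin of each round gives

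$$
\mathbb E\sum_{z\le\theta}g_z(a_z)=\mathbb E[G_\theta],\qquad\mathbb E\sum_{z\le\theta}g_z(i)=2\,\mathbb E\sum_{z\le\theta}\tilde g_z(i). \tag{5}
$$

*Deficit.* The expected deficit of the first $s$ rounds is at most

$$
-\mathbb E[G_\theta]+M\,\mathbb P(\tau<s)\le\mathbb E\big[-G_s\,\mathbb I\{\tau\ge s\}\big].
$$

The right-hand side is at most $b_s/2$ for Algorithm 2, and at most $\rho s$ for Algorithm 3. These are the same bounds as before, so they again sum to at most $B(t)$.

*Regret.* Lemma 4.2 applies to $\tilde g$ directly. In the oblivious case, Lemma 5.1 applies after conditioning on all the coins. So the expected simulated regret up to $\theta$ is at most $c'2^j$, with $c'=11000$. By (5), the true expected regret up to $\theta$ is at most $2c'2^j+\mathbb E[G_\theta]\le2c'2^j+M+1$. The remaining rounds add at most $M$. Lemma C.1(3) concludes the proof. ∎

## Appendix E. Omitted Proofs of Section 6

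We use three standard facts.

- The KL divergence between two laws of the observed history is the expected sum of the divergences of the observed rewards (the chain rule).
- Total variation is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).
- Bernoulli laws satisfy $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le6(x-y)^2$ for $y\in[1/4,3/4]$.

Guarantees against deterministic adversaries extend to randomized ones by averaging.

### E.1 Oblivious Adversaries

**Proof of Theorem 6.1.** Fix $t$. For $j\ge1$, let

$$
F_j=\{s\le t:2^{j-1}\le R(s)<2^j\},\qquad L_j=|F_j|.
$$

These are consecutive intervals that partition an initial segment of $[t]$. Since $R(s)\ge\sqrt s$, we have $L_j\le4^j$. Call $j$ *long* if $L_j\ge16\cdot2^j$, and in that case put $\Delta_j=2^j/L_j\le1/16$.

In the reference instance, all non-default arms have independent Bernoulli$(1/2-\Delta_j)$ rewards on each long $F_j$. All other rewards equal $1/2$. We write $\mathbb E$ for expectations in this instance.

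Fix a long $j$ and $i\in[K]$, and let $N$ count the pulls of $i$ in $F_j$. Let $\mathbb E'$ refer to the instance in which the mean of arm $i$ on $F_j$ is raised to $1/2+4\Delta_j$. Before $F_j$, the expected total gain of arm $i$ is at least $-\sum_{k<j}2^k\ge-2^j$, and that of the learner is at most $0$. The regret guarantee at the end of $F_j$ therefore gives

$$
2^j\ge-2^j+4\Delta_j\big(L_j-\mathbb E'[N]\big),
$$

that is, $\mathbb E'[N]\ge L_j/2$. On the other hand, the three facts above give

$$
\mathbb E'[N]-\mathbb E[N]\le L_j\sqrt{75\Delta_j^2\,\mathbb E[N]}.
$$

So either $\mathbb E[N]\ge L_j/4$, or $75\Delta_j^2\,\mathbb E[N]\ge1/16$. Using $L_j\le4^j$, both cases yield

$$
\Delta_j\,\mathbb E[N]\ge\frac{L_j}{1200\cdot2^j}.
$$

All these bounds concern the reference instance. Summing them over $i$ and over long $j$,

$$
B(t)\ge\mathbb E[D_t]\ge\frac K{1200}\sum_{j\text{ long}}L_j2^{-j}. \tag{6}
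$$

Let $c=10^4$, and let $J$ be the set of $j$ such that $F_j$ contains a round $s$ with $cR(s)\le s$. For $j\in J$, we have $\sum_{k\le j}L_k\ge c\,2^{j-1}$. The indices that are not long contribute at most $32\cdot2^j$ to this sum, which is less than half of it. Hence $L_j\le2\sum_{k\le j,\ k\text{ long}}L_k$, and

$$
\sum_{s\le t:\ cR(s)\le s}\frac1{cR(s)}\le\frac2c\sum_{j\in J}L_j2^{-j}\le\frac8c\sum_{k\text{ long}}L_k2^{-k}.
$$

By (6), the right-hand side is at most $9600B(t)/(cK)\le B(t)/K$. ∎

### E.2 Adaptive Adversaries

**Proof of Theorem 6.2.** Condition (T1) follows from Theorem 6.1. For (T2), fix $t$. For $k\ge1$, let

$$
F_k=\{s\le t:2^{k-1}\le1+B(s)<2^k\},\qquad L_k=|F_k|,
$$

$$
\varepsilon_k=2^{-k-10},\qquad Q_k=2^{2k+10}.
$$

In each round, all non-default arms receive one common reward. On $F_k$, this reward is Bernoulli$(1/2+\varepsilon_k)$ until the learner has made $Q_k$ non-default pulls in $F_k$. For the rest of $F_k$, it equals $1/2$. Let $\mathbb P$ be the resulting law. Let $N_k$ be the number of non-default pulls in $F_k$, capped at $Q_k$. The expected total gain of the learner on $F_k$ is at most $\varepsilon_kQ_k=2^k$.

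Fix a nonempty $F_k$. Let $\mathbb P'$ be the law obtained by replacing $+\varepsilon_k$ with $-8\varepsilon_k$ on $F_k$ only. The learner's expected total gain before $F_k$ is at most $2^k$. The deficit guarantee at the end of $F_k$ thus gives

$$
8\varepsilon_k\,\mathbb E'[N_k]-2^k\le2^k,
$$

that is, $\mathbb E'[N_k]\le Q_k/4$. By Markov's inequality, $\mathbb P'(N_k=Q_k)\le1/4$. Moreover, for histories up to the end of $F_k$,

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac{Q_k}4\cdot6\,(9\varepsilon_k)^2=\frac{486}{4096}<\frac18.
$$

Pinsker's inequality then gives $\mathbb P(N_k<Q_k)\ge1/2$.

Under $\mathbb P$, the expected regret to arm $1$ is the expected sum of the conditional mean gains of arm $1$ over the rounds in which the default is played. These means are nonnegative. If $N_k<Q_k$, the mean is $\varepsilon_k$ throughout $F_k$, and the default is played there at least $L_k-Q_k$ times. Therefore

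$$
R(t)\ge\sum_{k:\,4^k\le t}\frac{\varepsilon_k}2\max\{L_k-Q_k,0\}\ge\frac1{2048}\sum_{k:\,4^k\le t}L_k2^{-k}-\sqrt t.
$$

The indices with $4^k>t$ contribute at most $\sqrt t$ to $\sum_kL_k2^{-k}$. Since $\sqrt t\le R(t)$,

$$
\sum_{s\le t}\frac1{1+B(s)}\le2\sum_kL_k2^{-k}\le8194\,R(t).\qquad\blacksquare
$$

### E.3 Consequences

**Proof of Corollary 6.3.** Suppose that the worst-case regret is $o(t)$. Taking its running maximum and adding $\sqrt{Kt}$ gives an attained curve $R(t)=o(t)$ that satisfies Assumption 2.1. For every $M\ge1$, we have $10^4R(s)\le s/M$ for all large $s$. Theorem 6.1 then gives $B(t)\ge KM\ln t-O(1)$. Since $M$ is arbitrary, $B(t)/\ln t\to\infty$.

Conversely, suppose that $B(t)/\ln t\to\infty$. The function

$$
f(t)=\inf_{z\ge t}\frac{B(z)}{K(1+\ln z)}
$$

is nondecreasing and unbounded. Define

$$
R(t)=\sqrt{Kt}+\sum_{s\le t}\frac1{1+B(s)}+\max_{s\le t}\frac s{\max\{f(s),1/2\}}.
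$$

This curve is nondecreasing, is $o(t)$, and satisfies (T2). If $R(s)\le s$, then $f(s)\ge1$ and $1/R(s)\le f(s)/s$. So the left-hand side of (T1) is at most $Kf(t)(1+\ln t)\le B(t)$. Theorems 4.3 and 5.3 apply. ∎

**Proof of Corollary 6.4.** *Upper bounds.* The curve $R(t)=\sqrt{Kt}+K/\nu$ satisfies (T1). After adding $\ln(1+\nu t)/\nu$, it also satisfies (T2). We apply Theorems 4.3, 5.2 and 5.3, and note that the regret never exceeds $T$.

*Lower bounds.* Let $R^*$ be the worst-case regret at time $T$ of a learner that respects $B$ up to time $T$.

We first recall the classical bound $R^*\ge\min\{T,\sqrt{KT}\}/56$. Put $\Delta=\min\{1,\sqrt{K/T}\}/14$, and give all non-default arms Bernoulli$(1/2-\Delta)$ rewards. Some arm is pulled $N$ times with $\mathbb E[N]\le T/K$. If $\mathbb E[N]\ge T/4$, the regret to the default is at least $\Delta T/4$. Otherwise, raise the mean of that arm to $1/2+\Delta$. The divergence is at most $24\Delta^2T/K\le1/8$, so the arm is then pulled at most $T/2$ times in expectation. The regret to it is at least $\Delta T/2$.

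This settles the case $T<K$. Let $T\ge K$, and put $x=10^4(R^*+\sqrt{KT})$, so that $x=O(R^*)$.

The worst-case regret at any $t\le T$ is at most $R^*$, because the adversary can make all rewards equal after time $t$. Let the learner play the default after $T$. It then attains the curve that equals $R^*+\sqrt{KT}$ up to $T$ and is infinite afterwards.

If $x\le T/2$, Theorem 6.1 gives $KT/(2x)\le\nu T$. Hence, in all cases,

$$
x\ge\min\{T/2,\ K/(2\nu)\}.
$$

Against adaptive adversaries, Theorem 6.2 also gives

$$
x\ge\sum_{s\le T}\frac1{1+\nu s}\ge\frac{\ln(1+\nu T)}{2\nu}.
$$

Together with the classical bound, these inequalities give both rates. ∎
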